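# THE EQUIVALENCE THEOREM OF ROBUST TRUSS TOPOLOGY DESIGN VIA A SINGLE SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ben-Tal and Nemirovski on the primal, dual, and bar-force semidefinite formulations of robust truss topology design. The setting is theirs: a well-posed ground structure, a given total volume, and an ellipsoid of loads centered at the origin. The proof consists of a cycle of four elementary implications for a fixed truss and one separation of convex sets in the space of bar volumes. It uses no Fenchel or conic duality theorem, no Schur complement, and no matrix inverse or pseudoinverse.

**Key words.** truss topology design, robustness, semidefinite programming, bar forces, separation

**AMS subject classifications.** 90C22, 90C46, 74P05

## 1. Introduction

Robust truss topology design asks how to distribute a given amount of material among tentative bars so that the worst compliance over an ellipsoid of loads is smallest. The model is due to Ben-Tal and Nemirovski [3], who showed that it is equivalent to a semidefinite program $(\mathrm{TD_{sd}})$. They also found a dual $(\mathrm{TD_{fn}})$ with one small matrix inequality per bar, and a "bar-force" program $(\mathrm{TD^*_{fn}})$ whose approximate solutions yield trusses of the same accuracy. The last fact is Theorem 5.2 of [3], and it rests on Lemma 2.2, Proposition 3.1, section 4, and Proposition 5.1 of that paper. We prove the theorem together with this whole chain of equivalences, under the same assumptions and without using any result of [3].

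The proof in [3] applies Fenchel–Rockafellar duality twice. Between the two applications, a large matrix variable is eliminated by making a semidefinite constraint strict, taking Schur complements twice, and relaxing the constraint again. The textbook treatment [4, section 4.8] also dualizes, eliminates, and dualizes, and then checks its bar-force formulation directly.¹ Another direct way to bar-wise inequalities is the arrow decomposition of Kočvara [6, Theorem 3]. Handa et al. [5, Theorem 3 and Proposition 1] extend it to singular stiffness matrices by means of the pseudoinverse and the generalized Schur complement. The most economical combination of these arguments known to us still needs a separate derivation of $(\mathrm{TD_{sd}})$, a Schur complement lemma, and a duality theorem with its constraint qualification.

The simplification offered here is to give each bar its own copy of the scalar variable of $(\mathrm{TD_{fn}})$. The resulting constraints make sense for a *fixed* truss, and all four formulations then fit into one cycle of implications, in which every link is needed in one direction only. A hyperplane in $R^m$ completes the proof, and its normal vector is an optimal truss.

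The individual devices have earlier sources. Formula (3.4) is the classical passage from displacements to bar forces. It is used in [4, 6], and the equal sharing of the slack among the elements appears in [5]. The trace identity of section 3.1 is the usual weak duality computation, a form of which occurs in [3, section 6]. Exchanging minimization over volumes with maximization over displacements is traditional in this field; see [1] and, for a convexified multiload version, [2]. Our contribution is the arrangement, which makes the remaining machinery unnecessary. For the bar-force equivalence taken alone, the saving over [5] is modest: we bypass the large matrix inequality, the pseudoinverse, and the Schur complement. The larger saving concerns the dual problem and the chain as a whole.

Section 2 states the problems and the theorem. Sections 3 and 4 contain its complete proof. Section 5 treats the intermediate dual problem of [3], which the proof no longer needs, and attainment in the dual problems. A small example is worked out in section 6, and section 7 reviews where the assumptions were used.

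¹ The descriptions of [1, 2, 4] are from memory and have not been rechecked against those texts. No proof below depends on them.

## 2. The robust design problem and its reformulations

**2.1. Trusses and worst-case compliance.** The data are vectors $b_1,\dots,b_m\in R^n$, one per tentative bar, a total volume $V>0$, and an $n\times q$ matrix $Q$ of arbitrary rank. A *truss* is a vector $t$ of bar volumes from the simplex $T$, and $A(t)$ is its stiffness matrix:

$$
T=\Big\{t\in R^m \;\Big|\; t\ge 0,\ \sum_{i=1}^m t_i=V\Big\},\qquad A(t)=\sum_{i=1}^m t_ib_ib_i^T .
$$

The loads form the ellipsoid $\{Qe \mid e^Te\le 1\}$, and the worst-case compliance of $t$ is

$$
c(t)=\sup\big\{\,2(Qe)^Tx-x^TA(t)x \;\big|\; x\in R^n,\ e\in R^q,\ e^Te\le 1\big\}\in[0,+\infty]. \tag{2.1}
$$

The design problem is

$(\mathrm{TD_{robust}})$: *minimize $c(t)$ over $t\in T$.*

Its optimal value is denoted by $c^*$. As in [3], the ground structure is assumed to be well posed:

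**A.** The matrix $\sum_{i=1}^m b_ib_i^T$ is positive definite.

Under **A** the truss with equal bar volumes has finite compliance, so $c^*<\infty$. For other trusses, including optimal ones, $A(t)$ may be singular.

**2.2. Three semidefinite programs.** We write $S\succeq0$ when $S$ is symmetric positive semidefinite. The index $i$ always runs over $1,\dots,m$. The *primal* program is

$$
(\mathrm{TD_{sd}})\qquad \min_{t,\lambda}\ \lambda\quad\text{s.t.}\quad
\begin{pmatrix}\lambda I_q&Q^T\\ Q&A(t)\end{pmatrix}\succeq0,\quad t\in T .
$$

The *dual* program has as variables a symmetric $q\times q$ matrix $\Lambda$, an $n\times q$ matrix $X$, and a real $\rho$:

$$
(\mathrm{TD_{fn}})\qquad \min\ 2\operatorname{Tr}(QX^T)+V\rho\quad\text{s.t.}\quad
\begin{pmatrix}\Lambda&X^Tb_i\\ b_i^TX&\rho\end{pmatrix}\succeq0\ \ \forall i,\quad \operatorname{Tr}\Lambda=1 .
$$

The *bar-force* program has as variables reals $\lambda$ and $t_i$, vectors $d_i\in R^q$, and symmetric $q\times q$ matrices $L_i$:

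$$
(\mathrm{TD^*_{fn}})\qquad \min\ \lambda\quad\text{s.t.}\quad
\begin{array}{ll}
(\alpha)\ \ \sum_i L_i=\lambda I_q,\qquad &(\beta)\ \ \sum_i b_id_i^T=Q,\\[2mm]
(\gamma)\ \ \sum_i t_i=V, &(\delta)\ \ \begin{pmatrix}L_i&d_i\\ d_i^T&t_i\end{pmatrix}\succeq0\ \ \forall i .
\end{array}
$$

An *$\epsilon$-solution* of a problem is a feasible point whose objective value exceeds the infimum by at most $\epsilon$.

**2.3. The equivalence theorem.**

**THEOREM 2.1.** *Let assumption **A** hold.*

(i) *For every $t\in T$ and $\lambda\in R$ the following are equivalent:*

- (a) *$c(t)\le\lambda$;*
- (b) *$(t,\lambda)$ is feasible for $(\mathrm{TD_{sd}})$;*
- (c) *$(t,\lambda)$ can be extended to a feasible solution of $(\mathrm{TD^*_{fn}})$.*

(ii) *If $\{\lambda;L_i,d_i,t_i\}$ is feasible for $(\mathrm{TD^*_{fn}})$, then $t\in T$ and $c(t)\le\lambda$. If it is an $\epsilon$-solution, then $t$ is an $\epsilon$-solution of $(\mathrm{TD_{robust}})$.*

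(iii) *The problems $(\mathrm{TD_{robust}})$, $(\mathrm{TD_{sd}})$, and $(\mathrm{TD^*_{fn}})$ are solvable with common optimal value $c^*$. The optimal value of $(\mathrm{TD_{fn}})$ is $-c^*$.*

Part (ii) is Theorem 5.2 of [3]. Parts (i) and (iii) contain the semidefinite reformulation, the conclusion of section 4, and Proposition 5.1 of that paper.

Beyond elementary linear algebra, the proof uses only the separation theorem [7, Theorem 11.3], and only for (iii): *if $C,N\subset R^m$ are nonempty, convex, and disjoint, then there is $t\ne0$ with $t^Ty\ge t^Tz$ for all $y\in C$, $z\in N$.*

## 3. A cycle of implications for a fixed truss

**3.1. The cycle.** Replace the variable $\rho$ in the $i$th constraint of $(\mathrm{TD_{fn}})$ by a variable $r_i$ of its own. This gives the convex set

$$
\mathcal D=\left\{(\Lambda,X,r)\;\middle|\;\operatorname{Tr}\Lambda=1,\ \begin{pmatrix}\Lambda&X^Tb_i\\ b_i^TX&r_i\end{pmatrix}\succeq0\ \ \forall i\right\}. \tag{3.1}
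$$

For every unit vector $e\in R^q$ and every $x\in R^n$, the set $\mathcal D$ contains the *elementary triple*

$$
\Lambda=ee^T,\qquad X=xe^T,\qquad r_i=(b_i^Tx)^2, \tag{3.2}
$$

since the $i$th matrix in (3.1) is then $w_iw_i^T$, where $w_i^T=(e^T,\,b_i^Tx)$.

**LEMMA 3.1.** *For $t\in T$ and $\lambda\in R$, each of* (a), (b), (c) *is equivalent to*

$$
\text{(d)}\qquad \lambda+2\operatorname{Tr}(QX^T)+\sum_i t_ir_i\ \ge\ 0\qquad\forall(\Lambda,X,r)\in\mathcal D. \tag{3.3}
$$

*Proof.* Write $A=A(t)$.

(a) ⇒ (c). If $Ax=0$, then $Q^Tx=0$, for otherwise the multiples of $x$ would make (2.1) infinite. So the columns of $Q$ lie in $(\operatorname{Ker}A)^\perp=\operatorname{Im}A$, and $Q=AU$ for some $n\times q$ matrix $U$. Taking $x=Ue$ in (2.1) gives $e^TU^TAUe\le\lambda$ for all unit $e$, that is,

$$
\Delta:=\lambda I_q-U^TAU\succeq0 .
$$

Define $L_i$ and $d_i$ by

$$
\begin{pmatrix}L_i&d_i\\ d_i^T&t_i\end{pmatrix}
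=t_i\begin{pmatrix}U^Tb_i\\1\end{pmatrix}\begin{pmatrix}U^Tb_i\\1\end{pmatrix}^{T}
+\frac1m\begin{pmatrix}\Delta&0\\0&0\end{pmatrix}. \tag{3.4}
$$

Both terms are positive semidefinite, which gives $(\delta)$, and $(\gamma)$ holds because $t\in T$. Finally, $\sum_iL_i=U^TAU+\Delta=\lambda I_q$ and $\sum_ib_id_i^T=AU=Q$.

(c) ⇒ (d). The product of two positive semidefinite matrices has nonnegative trace. Hence, for $(\Lambda,X,r)\in\mathcal D$,

$$
\begin{aligned}
0&\le\sum_i\operatorname{Tr}\left[\begin{pmatrix}L_i&d_i\\ d_i^T&t_i\end{pmatrix}\begin{pmatrix}\Lambda&X^Tb_i\\ b_i^TX&r_i\end{pmatrix}\right]\\
&=\sum_i\big[\operatorname{Tr}(L_i\Lambda)+2\operatorname{Tr}(b_id_i^TX^T)+t_ir_i\big]\\
&=\lambda+2\operatorname{Tr}(QX^T)+\sum_it_ir_i\qquad[\text{by }(\alpha),\ (\beta),\text{ and }\operatorname{Tr}\Lambda=1].
\end{aligned}
$$

(d) ⇒ (b). On the elementary triples, (3.3) reads

$$
\lambda\,e^Te+2(Qe)^Tx+x^TAx\ \ge\ 0. \tag{3.5}
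$$

This holds for all $x$ and all unit $e$, hence by scaling for all $e\neq0$, and it is trivial for $e=0$. The left-hand side is the quadratic form of the matrix in $(\mathrm{TD_{sd}})$.

(b) ⇒ (a). The upper left block gives $\lambda\ge0$. Replacing $x$ by $-x$ in (3.5), we get $2(Qe)^Tx-x^TAx\le\lambda e^Te\le\lambda$ whenever $e^Te\le1$. □

This proves Theorem 2.1(i).

**3.2. From bar forces to bar volumes.** We now prove Theorem 2.1(ii). In a feasible solution of $(\mathrm{TD^*_{fn}})$ we have $t\in T$ by $(\gamma)$ and $(\delta)$. By part (i), the pairs $(t,\lambda)$ occurring in feasible solutions are therefore exactly those with $t\in T$ and $c(t)\le\lambda$. In particular, the optimal value of $(\mathrm{TD^*_{fn}})$ is $c^*$, and an $\epsilon$-solution satisfies $c(t)\le\lambda\le c^*+\epsilon$. □

## 4. The optimal truss as a separating hyperplane

It remains to prove Theorem 2.1(iii). Let $-v$ be the optimal value of $(\mathrm{TD_{fn}})$. The point $(q^{-1}I_q,0,0)$ is feasible, so $v\ge0$. If $t\in T$ has finite compliance, then (d), with $\lambda=c(t)$ and $r_1=\dots=r_m=\rho$, shows that $v\le c(t)$. Thus

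$$
0\le v\le c^*<\infty. \tag{4.1}
$$

To find a truss with compliance at most $v$, consider the nonempty convex set

$$
C=\big\{y\in R^m \;\big|\; y_i=v+2\operatorname{Tr}(QX^T)+Vr_i\ \ \forall i,\ \text{ for some }(\Lambda,X,r)\in\mathcal D\big\}.
$$

Increasing a diagonal entry preserves positive semidefiniteness. Hence $(\Lambda,X,\max_ir_i)$ is feasible for $(\mathrm{TD_{fn}})$ whenever $(\Lambda,X,r)\in\mathcal D$. Its objective value is at least $-v$, which says that $\max_iy_i\ge0$ for every $y\in C$.

So $C$ does not meet $N=\{z\mid z_i<0\ \forall i\}$, and there is $t\neq0$ with $t^Ty\ge t^Tz$ for all $y\in C$, $z\in N$. Letting a coordinate of $z$ tend to $-\infty$ shows that $t\ge0$, and letting $z\to0$ shows that $t^Ty\ge0$ on $C$. Scale $t$ so that $t\in T$. Then

$$
0\le V^{-1}t^Ty=v+2\operatorname{Tr}(QX^T)+\sum_it_ir_i\qquad\forall(\Lambda,X,r)\in\mathcal D .
$$

This is (d) with $\lambda=v$. Lemma 3.1 gives $c(t)\le v$, and (4.1) then yields $c(t)=v=c^*$. Thus $t$ is an optimal truss. By part (i), the pair $(t,c^*)$ is optimal for $(\mathrm{TD_{sd}})$ and extends to an optimal solution of $(\mathrm{TD^*_{fn}})$. The proof of Theorem 2.1 is complete. □

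## 5. The intermediate dual problem

In [3], problem $(\mathrm{TD_{fn}})$ is reached through a larger program with an additional symmetric $n\times n$ variable $Y$:

$$
(\mathrm{TD_{dl}})\qquad\min\ 2\operatorname{Tr}(QX^T)+V\rho\quad\text{s.t.}\quad
\begin{pmatrix}\Lambda&X^T\\X&Y\end{pmatrix}\succeq0,\quad\operatorname{Tr}\Lambda=1,\quad b_i^TYb_i\le\rho\ \ \forall i .
$$

The same separation recovers what is proved about this program in [3, Proposition 3.1]. We also record attainment in $(\mathrm{TD_{fn}})$.

**PROPOSITION 5.1.** *Under assumption **A**, both $(\mathrm{TD_{dl}})$ and $(\mathrm{TD_{fn}})$ are solvable with optimal value $-c^*$.*

*Proof.* Let $-v'$ be the optimal value of $(\mathrm{TD_{dl}})$. The feasible point $(q^{-1}I_q,0,0,0)$ gives $v'\ge0$.

Let $\mathcal D'$ consist of the triples $(\Lambda,X,r)$ with $r_i=b_i^TYb_i$, where $(\Lambda,X,Y)$ satisfies the first two constraints of $(\mathrm{TD_{dl}})$. This set is convex, and it contains the elementary triples (take $Y=xx^T$). It lies in $\mathcal D$, as one sees by restricting the quadratic form of the large matrix to the vectors $(e,sb_i)$, $e\in R^q$, $s\in R$. Dropping $Y$ from a feasible solution of $(\mathrm{TD_{dl}})$ therefore leaves a feasible solution of $(\mathrm{TD_{fn}})$, whence $v'\le c^*$.

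For a triple from $\mathcal D'$, the point $(\Lambda,X,Y,\max_ir_i)$ is feasible for $(\mathrm{TD_{dl}})$. The separation of section 4, applied to $\mathcal D'$ and $v'$, thus gives $t\in T$ for which the inequality (3.3) holds on $\mathcal D'$ with $\lambda=v'$. The implications (d) ⇒ (b) ⇒ (a) use only elementary triples, so $c^*\le c(t)\le v'$. Hence $v'=c^*$.

For solvability, consider a feasible point of either problem. The $2\times2$ principal minors of the matrices in $(\mathrm{TD_{fn}})$ give $(X^Tb_i)_j^2\le\Lambda_{jj}\rho$, so $\|X^Tb_i\|^2\le\rho$. Let $\kappa>0$ be the least eigenvalue of $\sum_ib_ib_i^T$. Summing over $i$ gives $\kappa\operatorname{Tr}(X^TX)\le m\rho$, and in $(\mathrm{TD_{dl}})$ also $\kappa\operatorname{Tr}Y\le m\rho$. The objective is consequently at least $V\rho-K\sqrt\rho$, with $K$ depending on the data only.

On the feasible points with objective value at most $0$, the variable $\rho$ is therefore bounded, and so are $X$ and $Y\succeq0$. The matrix $\Lambda\succeq0$ has trace $1$. These points form a nonempty compact set, and the minimum is attained. □

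## 6. An example

Take one free node in the plane, held by three bars, with unit vectors $b_1,b_2,b_3$ at angles of $120^\circ$. Let $Q=I_2$ and $V=1$.

The truss $t=(\frac13,\frac13,\frac13)$ has $A(t)=\frac12I_2$ and $c(t)=2$. With $\lambda=2$, formula (3.4) has $U=2I_2$ and $\Delta=0$, and it gives

$$
d_i=\tfrac23\,b_i,\qquad L_i=\tfrac43\,b_ib_i^T .
$$

The point $(\Lambda,X,\rho)=(\frac12I_2,-I_2,2)$ is feasible for $(\mathrm{TD_{fn}})$, since the quadratic form of its $i$th matrix at $(e,s)$ is $\frac12\|e-2sb_i\|^2$. Its objective value is $-2$, which certifies that $c^*=2$.

No elementary triple provides such a certificate. Every $x\neq0$ is within $30^\circ$ of one of the directions $\pm b_i$, so the lower bound on $c^*$ obtained from (3.2) is

$$
-2e^Tx-\max_i(b_i^Tx)^2\ \le\ 2\|x\|-\tfrac34\|x\|^2\ \le\ \tfrac43 .
$$

Elementary triples thus suffice to measure the compliance of any one truss, but section 4 needs a convex set containing them.

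## 7. Concluding remarks

In the proof of Theorem 2.1, assumption **A** serves only to make $c^*$ finite. No strictly feasible point of any program is used, and singular matrices $A(t)$ or $\Lambda$ need no separate treatment.

The geometry of the simplex $T$ enters only in the separation step. Since Lemma 3.1 concerns one truss at a time, $(\mathrm{TD_{robust}})$, $(\mathrm{TD_{sd}})$, and $(\mathrm{TD^*_{fn}})$ remain equivalent when the same further restrictions on $t$ are added to all three. These restrictions may be bounds on the bar volumes, or nonconvex conditions such as a finite catalogue of sizes. The assertion about $(\mathrm{TD_{fn}})$ is specific to $T$.
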